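# Equilibrium Aggregation Replaces Deep Pooling If and Only If One-Way Functions Do Not Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium Aggregation encodes a set as the minimizer of an energy summed over its elements. It contains the usual pooling operators as special cases, which suggests that one such layer could replace a deep stack of them. We prove that this is possible at polynomial cost if and only if one-way functions do not exist. Given a one-way function, we construct a classification task that a small pooling network solves, but for which every energy that compresses the set and separates right from wrong answers by an inverse-polynomial gap is intractable to minimize. The result covers all efficient potentials and all efficient solvers. For $L$ layers of width $m$, a tractable energy must have a gap of roughly $m^{-L}$, and this rate is nearly tight. Finally, we show that squaring the potential after pooling, rather than before, removes the obstruction: one convex energy then simulates pooling networks of any depth.

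## 1 Introduction

Neural networks for sets alternate between transforming the elements and pooling them. Depth lets such a network choose what to pool next according to what it has already pooled.

Bartunov, Fuchs and Lillicrap (2022) proposed a different building block. Their Equilibrium Aggregation represents $X=\{x_1,\dots,x_N\}$ by a minimizer of

$$E(X,y)=\frac1N\sum_{i=1}^N F(x_i,y),\tag{1}$$

and passes it to a decoder $\rho$. Here we have rescaled their energy and absorbed the regularizer into the potential $F$. They recover sum, max, median and attention pooling as special cases, and prove universality with as many latent dimensions as elements. They also give a broader argument for the method: inferring the hidden parameter of an exchangeable sample is a problem of the form (1). They suggest that such layers may reduce the depth of set models, and that the optimization may emulate pairwise interactions.

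Behind these claims lies a basic question. *Can everything that a deep pooling network computes be computed by minimizing one energy?* A representation theorem does not answer it, because the minimum must also be found. Hardness of a particular energy does not answer it either, because the potential is learned and could be anything.

We show that the answer is yes exactly when one-way functions do not exist. The negative direction concerns an easy task. We prove that any energy for this task must react to encrypted data that the task itself ignores, so that minimizing the energy would break the encryption. We then show that a small change to (1) gives a convex model with no such limitation.

## 2 Tractable Equilibrium Aggregation

All objects are indexed by a size parameter $n$ ranging over an infinite set of integers. *Efficient* means computable by circuits, or equivalently finite-precision neural networks, of size polynomial in $n$. A quantity is *negligible* if it is eventually smaller than every inverse polynomial. We write $\mu[f]=\mathbb E_{x\sim\mu}f(x)$ and identify a multiset with its empirical distribution.

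**Tasks.** A task consists of efficient maps $\mathrm{Gen}(\theta,r)\in\mathcal X=\{0,1\}^d$ and $\psi(\theta)\in\{0,1\}$, where $\theta$ and $r$ are uniform bit strings. Let $\mu_\theta$ be the law of $\mathrm{Gen}(\theta,r)$ given $\theta$. The input $X$ consists of $N$ independent draws from $\mu_\theta$, and its label is $\psi(\theta)$.

**Pooling networks.** A pooling network of depth $L$ and width $m$ has efficient feature maps $f_\ell$ with values in $[-1,1]^m$, an efficient readout, and an inverse-polynomial tolerance $\tau\le1$. A *run* on $\mu$ is any sequence $z_1,\dots,z_L\in[-1,1]^m$ with

$$\big\|z_\ell-\mu[f_\ell(\cdot,z_1,\dots,z_{\ell-1})]\big\|_\infty\le\tau .$$

The tolerance absorbs rounding and sampling error. The network *solves* a task if, for every $\theta$, the readout of every run on $\mu_\theta$ equals $\psi(\theta)$. Stacked Deep Sets layers have this form.

**Equilibrium models.** Let $F:\mathcal X\times\{0,1\}^M\to[0,1]$ be a potential. Real latent vectors are included by rounding them to $M$ bits in total. Put

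$$E(\mu,y)=\mu[F(\cdot,y)],\qquad H(\mu)=\min_yE(\mu,y).$$

Given a *gap* $\gamma\in(0,1/20]$, call $y$ a *near-minimizer* for $X$ if $E(X,y)\le H(X)+\gamma$.

**Definition.** A *tractable equilibrium model* for a task consists of an efficient potential $F$, an efficient decoder $\rho$, an efficient solver $S$, a gap $\gamma$, and a polynomial set size $N\ge64M/\gamma^2$. With probability at least $1-\gamma$ over $(\theta,X)$, both of the following must hold:

1. Every near-minimizer $y$ satisfies $\rho(y)=\psi(\theta)$.
2. $S(X)$ is a near-minimizer.

Condition 1 says that the energy determines the answer. Without it, one could take $F=0$ and let the solver do all the work. The bound on $N$ prevents the latent code from storing the set, and it forces $\gamma$ to be at least inverse polynomial.

In other respects the definition is generous. The potential may be non-convex and tailored to the task. The solver may be any algorithm with full access to the elements, and it only has to succeed on typical inputs. Table 1 previews the results.

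| Energy | Achievable gap | Minimization |
|---|---|---|
| Form (1), negative log-likelihood | $\Omega(1/(mL))$ | Intractable |
| Form (1), any tractable model | At most $m^{-(1-\varepsilon)L}$ | Efficient |
| Squared after pooling | $1/\mathrm{poly}(m,L)$ | Convex and efficient |

*Table 1: Energies for the task of Section 3.1, with depth $L\ge2$ and width $m$, assuming one-way functions. The constant $\varepsilon>0$ can be made arbitrarily small.*

## 3 Tractable Universality on Sets

A *one-way function* is an efficient map $\Phi$ such that every efficient map finds a preimage of $\Phi(w)$, for uniform $w$, with only negligible probability. We use two classical results.

**(P)** Suppose one-way functions exist. Then, after re-indexing by key length, for every polynomial $m$ there is an efficient *pseudorandom function* $G_\kappa:\{0,1\}^n\to\{\pm1\}^m$ with key $\kappa\in\{0,1\}^n$. That is, for a uniform key, no efficient oracle circuit distinguishes $G_\kappa$ from a random function with non-negligible advantage (Goldreich et al., 1986; Håstad et al., 1999).

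**(I)** Suppose they do not exist. Then every efficient $\Phi$ can be efficiently inverted, for all $n$, with any prescribed inverse-polynomial failure probability. Otherwise the size of the smallest such inverter would be superpolynomial along an infinite set of indices, and Yao's (1982) amplification would give a one-way function on that set.

**Theorem 1.** *The following are equivalent:*

*(a) One-way functions do not exist.*

*(b) Every task solved by a pooling network has a tractable equilibrium model.*

That (a) implies (b) is proved in Appendix A. The converse follows from a quantitative statement.

**Theorem 2.** *Suppose one-way functions exist. Let $K$ be a polynomially bounded power of two, let $2\le L<K/40$, and put $m=8Kn^2$. There is a task with $d=O(mL)$, solved by a pooling network of depth $L$, width $m$ and tolerance $1/8$, for which every tractable equilibrium model satisfies*

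$$\gamma\le8K^{-L}$$

*for all large $n$. If $L$ is constant, the task has a tractable model with $\gamma=(32m)^{-L}/16$.*

Take $K\ge n$ and let $L$ tend to infinity, however slowly. Then $8K^{-L}$ is negligible, so no tractable model exists. This proves that (b) implies (a).

For constant $L$, taking $K$ to be a large power of $n$ gives $\gamma\le m^{-(1-\varepsilon)L}$. The nearly matching model is constructed in Appendix B.

### 3.1 A Task with Stale Records

In our task, each layer recovers an address by a vote among the elements. The next layer uses this address to decrypt the next ballot.

An *address* is a vector $p\in\{\pm1\}^m$. Divide it into $2n$ blocks of $4Kn$ coordinates. The parities of the first $n$ blocks form its *key* $\kappa(p)$, and those of the other blocks form its *tag* $t(p)$.

A *record* is a triple $(s,a,b)\in\{0,1\}^n\times\{0,1\}^n\times\{\pm1\}^m$. Reading it at address $p$ gives

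$$h(p)=(-1)^{\langle a,t(p)\rangle}\;b\odot G_{\kappa(p)}(s),$$

where $\odot$ is the coordinatewise product. For a vector $p\in\{-1,0,1\}^m$ with a zero entry, set $h(p)=0$. An element $x$ consists of $L$ records, with readings $h_1,\dots,h_L$.

**The network.** Start at a fixed address $p_0$. Layer $\ell$ pools $h_\ell(p_{\ell-1})$ to obtain $z_\ell$. It forms $p_\ell$ by rounding the entries of magnitude at most $3/8$ to zero and the others to their signs. The output is $1$ if the product of the entries of $p_L$ is $1$, and $0$ otherwise.

**Distributions of records.** Let $P$ be the Markov kernel that flips each coordinate of an address independently with probability $1/(8K)$. One step of $P$ leaves each block parity with bias

$$(1-1/(4K))^{4Kn}\le e^{-n}.\tag{2}$$

So one step changes few coordinates, but makes the key and tag uniform up to negligible statistical distance.

Let $u$ be the uniform distribution on records. For addresses $p,q$ and $0\le k\le K$, define $\nu^k_{p,q}$ by drawing $s,a$ uniformly, drawing $c\sim P^k(q)$, and choosing $b$ so that $h(p)=c$. Such a record stores a noisy copy of $q$ at address $p$. For uniform $q$, and for $k\ge1$, respectively,

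$$u=\mathbb E_q\,\nu^K_{p,q},\qquad \nu^k_{p,q}=\mathbb E_{q'\sim P(q)}\,\nu^{k-1}_{p,q'}.\tag{3}$$

Under $\nu^k_{p,q}$, the mean of $h(p)$ is $(1-1/(4K))^kq$, and this factor is at least $3/4$. At an address with a different tag the mean is zero, because $a$ contributes an independent fair sign. Under $u$, every reading has mean zero.

**Distributions of elements.** Independently draw uniform addresses $p_1,\dots,p_L,q$ and uniform noise levels $k_1,\dots,k_L\in\{1,\dots,K\}$. Then draw $p'_\ell\sim P(p_\ell)$. Define

$$\begin{aligned}
\pi_\ell&=\nu^{k_1}_{p_0,p_1}\otimes\dots\otimes\nu^{k_\ell}_{p_{\ell-1},p_\ell},\\
\pi'_\ell&=\pi_{\ell-1}\otimes\nu^{k_\ell-1}_{p_{\ell-1},p'_\ell},\\
\pi''_\ell&=\pi'_\ell\otimes\nu^0_{p_\ell,q}\qquad(\ell<L).
\end{aligned}$$

A product with fewer than $L$ factors is completed by copies of $u$. In $\pi''_\ell$, record $\ell+1$ is *stale*: it is written at $p_\ell$, while the chain leads to $p'_\ell$.

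With probability $1/2$, the task takes $\mu_\theta=\pi'_L$. Otherwise it takes $\mu_\theta=\pi''_\ell$, where each $\ell<L$ has total probability at least $1/(4L)$. In the latter case, if $t(p_\ell)=t(p'_\ell)$, it uses $\pi'_\ell$ instead. By (2), this exception has negligible probability. The seed $\theta$ encodes all these choices.

On $\pi'_L$, every run with tolerance $1/8$ follows the addresses $p_1,\dots,p_{L-1},p'_L$, so its output is determined by the parity of $p'_L$. In all other cases, every run reaches the zero vector at layer $\ell+1$ and outputs $0$. We define $\psi(\theta)$ to be this output. The network therefore solves the task.

### 3.2 Every Energy for the Task Is Hard

The idea is as follows. Writing a record lowers the minimum energy. Moving the preceding address by one step makes that record stale, and a tractable energy cannot tell a stale record from a blank one. The record can then be written again. Hence one write at layer $\ell$ must lower the energy about as much as $K$ writes at layer $\ell+1$.

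**Proof of the bound in Theorem 2.** Fix a tractable model. We use two properties of its minimum energy.

First, $H$ is a minimum of linear functions of $\mu$, so it is concave. Thus $H(\mu)\ge\mathbb EH(\mu')$ whenever $\mu=\mathbb E\mu'$.

Second, let $X$ consist of $N$ draws from any $\mu$. Concavity and the maximal form of Hoeffding's inequality give

$$0\le H(\mu)-\mathbb EH(X)\le\mathbb E\max_y\big(E(\mu,y)-E(X,y)\big)\le\sqrt{\frac{M\ln2}{2N}}\le\frac\gamma8.\tag{4}$$

Define

$$\Delta_\ell=\mathbb E\big[H(\pi_\ell)-H(\pi'_\ell)\big],\qquad
\epsilon_\ell=\mathbb E\big[H(\pi'_\ell)-H(\pi''_\ell)\big].$$

*Step 1: $\Delta_L\ge\gamma/4$.* Let $y$ be a minimizer for $\pi_L$, chosen without reference to $p'_L$. Draw $X$ from $\pi'_L$. By (3) and linearity,

$$\mathbb EH(\pi_L)=\mathbb EE(X,y).$$

By (2), given $\pi_L$, the parity of $p'_L$ takes each value with probability at least $0.49$. So $\rho(y)$ is the wrong label with probability at least $0.49$. This case makes up half of the task, so the model fails on it with probability at most $2\gamma\le0.1$.

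Whenever the model succeeds and $\rho(y)$ is wrong, we have $E(X,y)>H(X)+\gamma$. In all cases $E(X,y)\ge H(X)$. Using (4),

$$\mathbb EH(\pi_L)\ge\mathbb EH(X)+0.39\gamma\ge\mathbb EH(\pi'_L)+\gamma/4.$$

*Step 2: $\epsilon_\ell\le5L\gamma$ for $\ell<L$.* Let $X'$ and $X''$ be sets drawn from $\pi'_\ell$ and $\pi''_\ell$. We first show that they are computationally indistinguishable.

Condition on $q$ and on the parameters of $\pi'_\ell$, namely $p_1,\dots,p_{\ell-1},p'_\ell,k_1,\dots,k_\ell$. Since $p_\ell$ is uniform and $P$ is symmetric, the conditional law of $p_\ell$ is $P(p'_\ell)$. The set $X''$ depends on $p_\ell$ only through the key and tag used in record $\ell+1$.

By (2), we may replace this key and tag by independent uniform strings. By (P), we may then replace the keyed function in that record by a random function, since a distinguisher can generate everything else itself. The $N$ strings $s$ in that record are distinct except with probability at most $N^22^{-n}$. When they are distinct, the corresponding vectors $b$ are uniform and independent of everything else. Up to negligible error, this is the law of $X'$.

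Now consider the efficient statistic $V(X)=E(X,S(X))\in[0,1]$. It always satisfies $V(X)\ge H(X)$. On $X''$, the solver fails with probability at most $4L\gamma$ plus a negligible term. Therefore

$$\begin{aligned}
\mathbb EH(\pi'_\ell)&\le\mathbb EV(X')+\gamma/8\\
&\le\mathbb EV(X'')+\gamma/8+\mathrm{negl}\\
&\le\mathbb EH(\pi''_\ell)+\gamma+4L\gamma+\gamma/8+\mathrm{negl},
\end{aligned}$$

where the first and last lines use (4). The claim follows because $L\ge2$ and $\gamma$ is at least inverse polynomial.

*Step 3: $K\Delta_1\le1$ and $K\Delta_{\ell+1}\le\Delta_\ell+\epsilon_\ell$.* Each of $p_{\ell+1}$ and $p'_{\ell+1}$ is uniform and independent of $k_{\ell+1}$ and of the parameters of $\pi_\ell$. The average over $k_{\ell+1}$ therefore telescopes:

$$K\Delta_{\ell+1}=\mathbb EH\big(\pi_\ell\otimes\nu^K_{p_\ell,q}\big)-\mathbb EH\big(\pi_\ell\otimes\nu^0_{p_\ell,q}\big).$$

For $\ell=0$, the right side is at most $1$.

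For $\ell\ge1$, averaging the first distribution over $q$ gives $\pi_\ell$, by (3). By concavity, the first term is at most $\mathbb EH(\pi_\ell)$. Again by (3), the second distribution is the average of $\pi''_\ell$ over $p'_\ell$. So the second term is at least $\mathbb EH(\pi''_\ell)$. Hence

$$K\Delta_{\ell+1}\le\mathbb EH(\pi_\ell)-\mathbb EH(\pi''_\ell)=\Delta_\ell+\epsilon_\ell.$$

*Step 4: conclusion.* Since $K-1\ge40L$, Steps 2 and 3 give

$$\Delta_\ell-\gamma/8\ge K(\Delta_{\ell+1}-\gamma/8).$$

Starting from Step 1, we obtain $\Delta_1\ge K^{L-1}\gamma/8$. Together with $K\Delta_1\le1$, this yields $\gamma\le8K^{-L}$. ∎

The obstruction is computational. For this task the likelihood $\mu_\theta(x)$ is efficiently computable. The potential of Appendix A, with exact likelihoods, then satisfies Condition 1 with gap $\Omega(1/d)$. So small energies with a large gap do exist, but none of them can be minimized efficiently.

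### 3.3 Comparison to Pairwise Energies

The proof depends on the energy being linear in $\mu$. Bartunov et al. implement $F$ as the squared norm of a vector-valued network, taken before pooling. Consider instead pooling the vector first:

$$E^+(X,y)=\Big\|\,\mathrm{ReLU}\Big(\frac1N\sum_{i=1}^Ng(x_i,y)\Big)\Big\|_2^2.\tag{5}$$

This still takes time linear in $N$. It is convex in $y$ whenever the coordinates of $g$ are.

**Theorem 3.** *For every pooling network there are a number $B=\mathrm{poly}(d,L,m,1/\tau)$, a compact convex latent space of dimension and diameter at most $B$, an efficient map $g$ with at most $B$ coordinates, and an efficient decoder, with the following properties.*

- *Each coordinate of $g$ is convex, $O(1)$-Lipschitz and $O(1)$-bounded in $y$. Subgradients and projections onto the latent space are efficiently computable.*
- *For every set $X$ of any size, $\min_yE^+(X,y)=0$.*
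- *Every $y$ with $E^+(X,y)\le1/B$ decodes to a run of the network on $X$.*

The proof is in Appendix C and uses no complexity assumption. Projected subgradient descent finds such a $y$ in polynomially many steps.

The energy (5) is a pairwise energy with a slack variable:

$$E^+(X,y)=\min_{\xi\ge0}\frac1{N^2}\sum_{i,j}\langle g(x_i,y)+\xi,\;g(x_j,y)+\xi\rangle.$$

Thus, if one-way functions exist, tractable minimization of (1) cannot emulate even this low-rank form of pairwise interaction.

## 4 Related Work

### 4.1 Aggregation Functions

Much of the theory of Deep Sets (Zaheer et al., 2017) concerns the latent dimension needed for universality (Wagstaff et al., 2019; Syed et al., 2026). Zweig and Bruna (2022) separate single-element from pairwise pooling for analytic networks. Bhattacharyya (2026) obtains a separation in a model with adversarial pooling noise, like ours. These results concern explicit architectures and do not limit an arbitrary minimization algorithm.

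### 4.2 Optimization-Based Models

Which statistics minimize an expected loss is the subject of property elicitation (Frongillo and Kash, 2021), where the concavity of $H$ is a standard tool (Savage, 1971). Closest in spirit is Jia (2026), who shows that identifiable elicitation of the $k$-th central moment needs $k$ coordinates, although two equations identify it. That bound concerns dimension and exact computation. Ours permits approximation and any polynomial latent size. Casalaina-Martin et al. (2017) showed that losses of several observations can reduce the dimension.

Pooling networks are statistical query algorithms (Kearns, 1998), and Feldman et al. (2017) solve stochastic convex programs with such queries. In the other direction, Abbe et al. (2021) and Livni (2022) simulate adaptive queries along a trajectory of gradient descent. We require every near-minimizer to give the answer, however it was found.

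### 4.3 Learning and Cryptography

Pitt and Valiant (1988) exhibited easy learning problems for which one particular representation is hard to fit. Kearns and Valiant (1994) proved hardness for all representations, for problems that are themselves hard. In Theorem 2 the problem is easy, yet every representation as an energy with a sufficient gap is hard.

Our task uses pointer chasing (Nisan and Wigderson, 1993) and masking as in Kasiviswanathan et al. (2011). The new ingredient is the argument by repeated writing and erasure. Appendix A builds on the idea of Impagliazzo and Levin (1990) that inversion permits probability estimation; see also Hirahara and Nanashima (2023). The decreasing weights in Appendix B are standard, for example in rational proofs (Azar and Micali, 2012). Appendix C uses randomized rounding of queries (Impagliazzo et al., 2022) and the derandomization argument of Newman (1991).

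## 5 Discussion and Conclusion

Under the basic assumption of cryptography, one tractable energy of the form (1) cannot replace a growing number of pooling layers. Without that assumption, it can. If $X$ is read as a training set and $F$ as a loss, the same result says that some easy statistical problems admit no formulation as tractable empirical risk minimization, whatever loss and parametrization are used.

The hard task is artificial, and the lower bound concerns global near-minimizers, inverse-polynomial gaps and success probability $1-\gamma$. It does not exclude energies resolved to superpolynomial precision. Nor does it exclude unrolled models that rely on the particular stationary point their solver reaches. Bartunov et al. allow the latter in practice, and our result shows that this relaxation matters for expressive power. If the energy itself is to specify the answer, pooling before squaring is enough.

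## A Maximum Likelihood without One-Way Functions

We prove that (a) implies (b) in Theorem 1. Assume (I), and fix a task solved with tolerance $\tau$. The latent code $y\in\{0,1\}^M$ will be a candidate for $\theta$, and the decoder will be $\rho=\psi$.

If $\psi(y)\ne\psi(\theta)$, then $\mu_y$ and $\mu_\theta$ have total variation distance greater than $\tau/2$. Otherwise the exact run on one would be a run on the other. The standard comparison between total variation and Hellinger affinity then gives

$$\sum_x\sqrt{\mu_y(x)\mu_\theta(x)}\le\sqrt{1-\tau^2/4}\le1-\tau^2/8.\tag{6}$$

An inverter only works on average, whereas the energy is minimized over all $y$. We therefore need a likelihood estimate that never errs upwards.

**Lemma 4.** *For every inverse polynomial $\epsilon\le1/2$ there is an efficient function $\hat\mu_y(x)$ such that $0\le\hat\mu_y(x)\le\mu_y(x)$ for all $x,y$, and $\hat\mu_\theta(x)\ge(1-\epsilon)\mu_\theta(x)$ with probability at least $1-\epsilon$ over $\theta$ and $x\sim\mu_\theta$.*

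**Proof.** Let $R$ be the length of $r$, and let $J\ge R+\log_2(6/\epsilon)$ be a polynomially bounded power of two. Let $\chi:\mathbb F_2^R\to\mathbb F_2^J$ be a random affine map, with first $j$ output bits $\chi_j$. Take an inverter, with failure probability at most $\epsilon^2/(3J)$, for

$$(\theta,r,\chi,j)\mapsto(\theta,\mathrm{Gen}(\theta,r),\chi,j,\chi_j(r)),\qquad 1\le j\le J.$$

Fix $y,x$ and put $A=\{r:\mathrm{Gen}(y,r)=x\}$. Let $s_j$ be the probability that the inverter finds a valid preimage of $(y,x,\chi,j,v)$ for uniform $\chi$ and $v\in\{0,1\}^j$. Always $s_j\le|A|2^{-j}$.

By Hoeffding's inequality and a union bound over $(y,x,j)$, a fixed polynomial-size sample of pairs $(\chi,v)$ gives efficient estimates $\hat s_j\in[s_j-\epsilon^2/18,\,s_j]$ for all arguments. Set

$$\hat\mu_y(x)=\max\{0,\ \max_j2^{j-R}\hat s_j\}\le|A|2^{-R}=\mu_y(x).$$

By Markov's inequality, with probability at least $1-\epsilon$ over $(\theta,x)$, the inverter's conditional failure probability is at most $\epsilon/3$ for every $j$. For such a pair, choose $j$ with $\epsilon/6<|A|2^{-j}\le\epsilon/3$.

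A uniform $r\in A$ shares its hash with another member of $A$ with probability at most $\epsilon/3$. Each $r$ that has no collision and is successfully inverted contributes a distinct successful $v$. Hence $s_j\ge(1-2\epsilon/3)|A|2^{-j}$, and so $\hat s_j\ge(1-\epsilon)|A|2^{-j}$. ∎

**The potential.** Put

$$\eta=\tau^2/1000,\qquad\Lambda=\ln(2^{d+1}/\eta^2),\qquad\gamma=5\eta/\Lambda\le\eta.$$

Take any polynomial $N\ge64M/\gamma^2$, and apply Lemma 4 with $\epsilon=\gamma/(3N)$. Let $\tilde\mu_y=\hat\mu_y+\eta^22^{-d}$. Define $F(x,y)$ as $\Lambda^{-1}\ln(2/\tilde\mu_y(x))\in[0,1]$, rounded with error at most $\eta/\Lambda$ to a uniform grid of polynomial size.

**The gap.** Let

$$\mathcal L(y)=\frac1N\sum_i\ln\frac{\tilde\mu_y(x_i)}{\mu_\theta(x_i)}.$$

We have three estimates.

- For every $y$, $\mathbb Ee^{N\mathcal L(y)}\le(1+\eta^2)^N$. So $\mathcal L(y)\le2\eta$, except with probability $e^{-N\eta}$.
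- If $\psi(y)\ne\psi(\theta)$, then (6) and Cauchy–Schwarz give $\mathbb Ee^{N\mathcal L(y)/2}\le(1-125\eta+\eta)^N$. So $\mathcal L(y)\le-100\eta$, except with probability $e^{-N\eta}$.
- By Lemma 4, $\mathcal L(\theta)\ge\ln(1-\epsilon)\ge-\eta$, except with probability $N\epsilon=\gamma/3$.

Since $N\eta\ge64M/\gamma$, the first two hold for all $y$ except with probability $2^{M+1}e^{-N\eta}\le\gamma/3$.

Up to rounding, $E(X,y)$ equals $-\mathcal L(y)/\Lambda$ plus a term independent of $y$. When all three estimates hold, it follows that $E(X,\theta)\le H(X)+\gamma$. Every wrongly labelled $y$ has $E(X,y)\ge E(X,\theta)+97\eta/\Lambda>H(X)+\gamma$. This gives Condition 1.

**The solver.** Take an inverter, with failure probability at most $\gamma/3$, for the efficient map

$$(\theta,r_1,\dots,r_N)\mapsto(X,E(X,\theta)).$$

The energy has polynomially many possible values. Run the inverter on $X$ with each of them, and return the candidate $y$ of least energy. Unless the inverter fails on the true value, $E(X,y)\le E(X,\theta)$. This gives Condition 2, and the total failure probability is at most $\gamma$. ∎

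## B A Tractable Energy for Constant Depth

We prove the last claim of Theorem 2. Let $y=(y_1,\dots,y_L)\in\{-1,0,1\}^{mL}$, encoded in $M=2mL$ bits, and put $y_0=p_0$. The decoder applies the network's readout to $y_L$. With $\lambda_\ell=(32m)^{-\ell}$, define

$$F(x,y)=\sum_{\ell=1}^L\lambda_\ell\sum_{j=1}^m\Big(\tfrac58+\tfrac38y_{\ell,j}^2-y_{\ell,j}\,h_\ell(y_{\ell-1})_j\Big).$$

Each bracket lies in $[0,2]$, so $F\in[0,1]$.

Take $\gamma=\lambda_L/16$ and $N=64M/\gamma^2$, which is polynomial for constant $L$. Except with probability $2mLe^{-N/128}\le\gamma$, all empirical means along the correct chain are within $1/8$ of their expectations. Each then has magnitude at most $1/8$ or at least $5/8$. The network's rounded value therefore minimizes the corresponding averaged bracket, with an advantage of at least $1/4$.

Suppose $y$ first differs from the network's sequence of rounded vectors at layer $\ell$. Its energy then exceeds that of this sequence by at least

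$$\lambda_\ell/4-2m\sum_{i>\ell}\lambda_i\ge\lambda_\ell/8>\gamma.$$

So that sequence is the only near-minimizer, and the network itself is a solver. ∎

## C Pooling Networks as One Convex Energy

We prove Theorem 3 for an arbitrary distribution $\mu$ in place of $X$. Process the $T=Lm$ pooled values one at a time. By decreasing $\tau$, assume that $1/\tau$ is an integer. Put $w=\tau/2$ and $\sigma=w/(16T)$.

### C.1 From the Network to Decision Trees

Choose offsets $\omega_1,\dots,\omega_T$ among the $2T$ multiples of $8\sigma$ in $[0,w)$. Compare the $t$-th mean with each threshold $-1+\omega_t+jw$, for $0\le j<2/w$. Let the $t$-th pooled value be the largest threshold reported to lie below the mean, or $-1$ if there is none.

This defines a binary tree of depth $D=2T/w$. Each node $s$ has a test $f_s=(f-\vartheta)/2\in[-1,1]$, where $f$ is the current feature and $\vartheta$ the threshold. Its two outgoing edges are labelled $b=\pm1$.

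Call an edge *plausible* if $b\mu[f_s]>-\sigma$, and *clear* if $b\mu[f_s]\ge\sigma$. A root-to-leaf path of plausible edges gives pooled values with error at most $w+2\sigma\le\tau$. It therefore gives a run.

We claim that polynomially many trees suffice for every $\mu$ to have a clear root-to-leaf path in one of them. Fix $\mu$, choose the offsets at random, and follow the true comparisons. Given the earlier offsets, at most one choice of $\omega_t$ puts a threshold at distance less than $4\sigma$ from the $t$-th mean. So with probability at least $1/2$, all tests on the path satisfy $|\mu[f_s]|\ge2\sigma$.

Over all offsets there are at most $(2T)^T2^D$ tests. By Hoeffding's inequality, every $\mu$ agrees on all of them, to within $\sigma$, with some multiset of size $n_0=\mathrm{poly}(T,1/\tau)$. There are at most $2^{dn_0}$ such multisets. By a union bound, some collection of $dn_0+1$ trees gives each of them a path of margin $2\sigma$. This proves the claim.

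### C.2 From a Tree to Convex Constraints

We make the following construction for each tree, with separate variables. Put $\delta=\sigma/(20D)$, and take a prime $Q\ge64D/\delta^6$ of polynomial size.

Regard the bits of the path to a node $s$ as the coefficients of a polynomial over $\mathbb F_Q$. Let $v_s\in\mathbb R^{Q^2}$ be the indicator of its graph, divided by $\sqrt Q$. These are non-negative unit vectors. Distinct nodes of equal depth satisfy $\langle v_s,v_{s'}\rangle\le D/Q\le\delta$.

For $0\le i<D$ and $b=\pm1$, let $y_i^b$ range over the non-negative part of the unit ball in $\mathbb R^{Q^2}$. Write $\phi_s(y)=\max(0,\langle v_s,y\rangle-\delta)$. The map $g$ has the blocks

$$\max_{|s|=i}\ (1-bf_s(x))\,\phi_s(y_i^b)\,v_s\;-\;y_i^b,\tag{7}$$

$$\max_{|s|=i-1,\ b}\ \phi_s(y_{i-1}^b)\,v_{sb}\;-\;y_i^+-y_i^-.\tag{8}$$

The maxima are coordinatewise. For $i=0$, the maximum in (8) is replaced by $v_\varnothing$, the vector of the root. Every coordinate is convex, $O(1)$-Lipschitz and $O(1)$-bounded.

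**The minimum is zero.** Follow the path of true comparisons. Set $y_i^b=v_s$ if it leaves its depth-$i$ node $s$ along edge $b$, and $y_i^b=0$ otherwise. Each maximum then has at most one non-zero term, and that term's node does not depend on $x$. Since $b\mu[f_s]\ge0$ along the path, the means of (7) and (8) are non-positive. Hence $E^+=0$.

**Low energy gives a run.** Suppose $E^+\le\delta^2$. Then each pooled block has inner product at most $\delta$ with every $v_s$. Put $a_s^b=\langle v_s,y^b_{|s|}\rangle$. From (7),

$$(1-b\mu[f_s])\max(0,a_s^b-\delta)\le a_s^b+\delta.$$

So every edge that is not plausible has $a_s^b\le3\delta/\sigma<1/2$. From (8),

$$a_\varnothing^++a_\varnothing^-\ge1-\delta,\qquad a_{sb}^++a_{sb}^-\ge a_s^b-2\delta.$$

The sibling of a clear edge is not plausible. Along a clear path, each step therefore loses at most $5\delta/\sigma$, and all edges have $a_s^b\ge1-5D\delta/\sigma=3/4$.

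The decoder searches the trees for a root-to-leaf path whose edges all have $a_s^b>1/2$. Such a path exists by C.1. Every such path is plausible, so it gives a run.

### C.3 Efficient Evaluation

To evaluate (7), (8), their subgradients and the decoder, it suffices to list the nodes of a given depth with $\langle v_s,y\rangle>\delta$.

Let $\Omega$ be the set of coordinates where $y\ge\delta/(2\sqrt Q)$. Then $|\Omega|\le4Q/\delta^2$, and the other coordinates contribute at most $\delta/2$ to the inner product. By Cauchy–Schwarz, the graph of each node we seek contains more than $Q\delta^2/4\ge\sqrt{D|\Omega|}$ points of $\Omega$.

Given $\Omega\subseteq\mathbb F_Q^2$, the algorithm of Guruswami and Sudan (1999) lists in polynomial time all polynomials of degree at most $D$ that pass through more than $\sqrt{D|\Omega|}$ of its points. This supplies the required list. Finally, projection onto the latent space amounts to clipping and rescaling each block. ∎
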